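\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{On the critical step size of the SAGA-LD algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SAGA-LD samples from a density proportional to $\exp(-U)$ when $\nabla U$ is an average of $N$ terms, each $M$-Lipschitz. For large $N$ and in dimension at least four, we prove that the largest step size guaranteeing ergodicity for all dissipative potentials has exact order $1/(MN^{2/3})$. Up to $1/(8MN^{2/3})$ the algorithm is geometrically ergodic, however weak the dissipativity. For every step size above a constant multiple of this, we construct a dissipative potential with a single critical point on which the state of the algorithm (iterate and gradient table) tends to infinity exponentially fast, almost surely and from every initial condition.
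\end{abstract}

\noindent\textbf{Keywords.} sampling, variance reduction, SAGA algorithm, geometric ergodicity, transience, Brownian ratchet

\section{Introduction}\label{intro}

Many sampling methods in machine learning are discretizations of the diffusion
$$
dL_t=-F(L_t)\,dt+\sqrt2\,dB_t,\qquad F=\nabla U,
$$
whose invariant density is proportional to $\exp(-U)$. When $F=\frac1N\sum_{i=1}^NF_i$, an Euler step costs $N$ evaluations. Stochastic gradient Langevin dynamics \cite{teh} evaluates one randomly chosen term instead. SAGA-LD \cite{dubey}, modelled on the optimization method SAGA \cite{saga}, reduces the resulting noise by keeping a table of the last computed value of each $F_i$. Error bounds are given in \cite{chatterji} for strongly convex $U$, in \cite{zou} for dissipative $U$, and in \cite{lu} for a kinetic version.

Averages along one trajectory are meaningful only if the algorithm is ergodic. R\'asonyi \cite{rasonyi} proved convergence to a limiting law and a law of large numbers for SAGA-LD. He assumed that the $F_i$ are $M$-Lipschitz, that $\langle F(x),x\rangle\ge c_2|x|^2-c_1$, and that the step size satisfies $\eta\le c_2/(8M^2)$. This bound tends to zero with $c_2$. By contrast, the full-gradient Euler scheme is ergodic for every $\eta\le1/M$, whatever $c_2>0$ may be. How much stability does the table really cost?

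We show that, in the worst case, it costs a factor of order $N^{2/3}$. SAGA-LD is geometrically ergodic for every dissipative $U$ if $\eta M\le N^{-2/3}/8$. Our main contribution is the converse. For large $N$ and $\eta M\ge C_*N^{-2/3}$, there is a dissipative $U$ on $\mathbb R^4$ for which the chain is transient, with almost sure exponential growth from every initial state. The potential is homogeneous of degree two, and its minimum is its only critical point. The cause of divergence is therefore different from the classical one, a drift too steep for the Euler scheme \cite{rt}.

The exponent has a short explanation. Take $M=1$ and suppose that the iterate is at distance $D$ from the points stored in the table. The gradient noise can then have size $D$, and it makes a confined coordinate vibrate with amplitude $\sqrt\eta D$. Small teeth in the potential convert this vibration into directed motion, at a speed of order $\eta^{3/2}D$ per step. A table entry survives for about $N$ steps, so the motion reproduces the distance $D$ with a gain of order $N\eta^{3/2}$.

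There are two obstacles to obtaining transience from this feedback. First, dissipativity forbids the drift to point outwards. We therefore let the motion run around a circle, and use a second vibrating coordinate to widen the circle. Second, unlucky choices of indices will interrupt the motion infinitely often, at arbitrarily large radii. We place teeth at all small dyadic scales and prove that the motion restarts from \emph{every} nonzero state.

The step size $N^{-2/3}$ appears as a sufficient condition in non-convex optimization \cite{reddisaga,reddisvrg}, and our proof of ergodicity adapts the Lyapunov function of \cite{reddisaga}. In \cite{reddisvrg} it is asked, for the related method SVRG, whether this exponent is an artifact of the analysis. Rectification of noise is an old idea in physics, see \cite[Chapter 46]{feynman} and \cite{reimann}. For plain stochastic gradient descent, noise-driven cycling is discussed in \cite{chaudhari} and \cite[Appendix F.2]{damian}, drift along valleys in \cite{damian,li}, and examples where noise cancels descent in \cite{drori}. In our setting the noise vanishes when the iterate comes to rest, so the motion has to sustain it. We know of no earlier transience result for SAGA-LD at step sizes where the Euler scheme is stable.

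Section \ref{results} states the assumptions and Theorem \ref{main}. Section \ref{proofs} contains its proof. Section \ref{aux} proves two auxiliary results that do not refer to SAGA-LD.

\section{Definitions and results}\label{results}

Let $\xi_n$ be standard Gaussian vectors in $\mathbb R^d$ and let $S_n$ be uniform on $\{1,\ldots,N\}$. All these variables and the initial state are independent. SAGA-LD is the Markov chain $(X_n,G_n)$ defined by
\begin{align*}
X_{n+1}&=X_n-\eta\Big(F_{S_n}(X_n)-G_n^{S_n}+\frac1N\sum_{i=1}^NG_n^i\Big)+\sqrt{2\eta}\,\xi_{n+1},\\
G^{S_n}_{n+1}&=F_{S_n}(X_n),\qquad G^i_{n+1}=G^i_n\quad(i\ne S_n).
\end{align*}
The standard initialization is $G_0^i=F_i(X_0)$. We write $F=\frac1N\sum_iF_i$.

\begin{assumption}\label{lip}
Each $F_i:\mathbb R^d\to\mathbb R^d$ is Lipschitz with constant $M$.
\end{assumption}

\begin{assumption}\label{dissip}
For some $c_1\ge0$ and $c_2>0$, $\langle F(x),x\rangle\ge c_2|x|^2-c_1$ for all $x$.
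\end{assumption}

\begin{assumption}\label{grad}
$F=\nabla U$ for a function $U:\mathbb R^d\to\mathbb R$.
\end{assumption}

The first two assumptions are those of \cite{rasonyi}. The third always holds in the sampling problem.

\begin{theorem}\label{main}
There are numerical constants $C_*$ and $N_0$ for which the following holds.

{\rm(i)} Let Assumptions \ref{lip}--\ref{grad} hold and let $0<\eta\le1/(8MN^{2/3})$. Use the standard initialization, with $E[|X_0|^2]<\infty$. Then $\mathrm{Law}(X_n,G_n)$ converges in total variation, at a geometric rate, to an invariant probability $\mu_*$. For measurable $\phi$ of at most linear growth,
$$
\frac1n\sum_{k=1}^n\phi(X_k,G_k)\to\int\phi\,d\mu_*\quad\text{almost surely and in }L^1.
$$

{\rm(ii)} Let $d\ge4$, $N\ge N_0$, $M>0$ and $\eta\ge C_*/(MN^{2/3})$. There are gradient fields $F_1,\ldots,F_N$ satisfying Assumptions \ref{lip}--\ref{grad} with $c_1=0$ and $c_2=C_*/(\eta N^{4/3})$, and a number $\gamma>0$, such that from every initial state $(X_0,G_0)$, almost surely,
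$$
|X_n|+|G_n|\ge e^{\gamma n}\quad\text{for all large }n.
$$
Moreover, almost surely, $|X_n|\ge e^{\gamma n}$ outside a set of times of upper density at most $1/N$. In particular, the chain has no invariant probability.
\end{theorem}

\begin{remark}{\rm
Fix $d,N,M,c_2$. Let $\eta_*$ be the supremum of those $\eta_0$ such that SAGA-LD has an invariant probability for all $\eta\le\eta_0$ and all fields satisfying our assumptions. At the smallest step size allowed in (ii), the example has $c_2=MN^{-2/3}$. Hence, for $d\ge4$, $N\ge N_0$ and $0<c_2\le MN^{-2/3}$,
$$
\frac1{8MN^{2/3}}\le\eta_*\le\frac{C_*}{MN^{2/3}}.
$$
For instance, let $M$ be of order $N$ and $c_2$ of order one, as for a sum of $N$ losses made dissipative by a fixed regularizer. The condition of \cite{rasonyi} then allows steps of order $N^{-2}$, while $\eta_*$ has order $N^{-5/3}$.

One step $x\mapsto x'$ of the Euler scheme with $\eta\le1/M$ satisfies $E[U(x')]\le U(x)-\eta|F(x)|^2/2+\eta Md$. By the argument of Subsection \ref{small}, that scheme is geometrically ergodic on the examples of (ii) whenever $\eta\le1/M$.}
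\end{remark}

\begin{remark}{\rm
Assumption \ref{grad} cannot be dropped from (i). Identify $\mathbb R^2$ with $\mathbb C$ and let every $F_i$ be multiplication by a number of modulus $M$ and real part $c_2$. For constant $X_0\ne0$ we get $|E[X_n]|^2=(1-2\eta c_2+\eta^2M^2)^n|X_0|^2$, which diverges if $\eta>2c_2/M^2$.

Part (ii) is a worst-case statement. Our constants $C_*,N_0$ are very large, and our potential has a Lipschitz gradient but is not $C^2$. We do not determine $\eta_*$ for $d\le3$ or for $c_2\gg MN^{-2/3}$.}
\end{remark}

\section{Drift and ratchet constructions}\label{proofs}

We record the points at which the table was computed. Thus $G_n^i=F_i(Y_n^i)$, where $Y^{S_n}_{n+1}=X_n$ and the other points remain unchanged. Any table has this form once every index has been drawn, so by the strong Markov property nothing is lost. Put
$$
Z_n=(X_n,Y_n^1,\ldots,Y_n^N),\qquad\|Z_n\|=\max\{|X_n|,|Y^1_n|,\ldots,|Y^N_n|\}.
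$$
By $E_n$ we denote conditional expectation given $Z_0,\ldots,Z_n$ and $S_0,\ldots,S_{n-1}$.

\subsection{Moment estimates for small steps}\label{small}

\begin{proof}[Proof of Theorem \ref{main}\,(i)]
Let $h=\eta M$, $\Delta=X_{n+1}-X_n$ and $Q_n=\frac1N\sum_i|X_n-Y_n^i|^2$. Write $F$ for $F(X_n)$. Then
$$
E_n[\Delta]=-\eta F,\qquad E_n[|\Delta|^2]\le\eta^2|F|^2+h^2Q_n+2\eta d.
$$
We have $Q_{n+1}=\frac1N\sum_i|X_{n+1}-Y^i_n|^2+\frac1N(|\Delta|^2-|X_{n+1}-Y_n^{S_n}|^2)$. The last bracket is at most $2|\Delta|^2-\frac12|X_n-Y_n^{S_n}|^2$. Therefore
\begin{align*}
E_n[Q_{n+1}]&\le\Big(1-\frac1{2N}\Big)Q_n+2\eta|F|\sqrt{Q_n}+3E_n[|\Delta|^2]\\
&\le\Big(1-\frac1{4N}\Big)Q_n+4N\eta^2|F|^2+3E_n[|\Delta|^2].
\end{align*}
Set $V(Z_n)=1+U(X_n)-\inf U+8NMh^2Q_n$. Since $8Nh^2\le1/8$, and $U(X_{n+1})\le U(X_n)+\langle F,\Delta\rangle+M|\Delta|^2/2$, we obtain
$$
E_n[V(Z_{n+1})]-V(Z_n)\le-\eta(1-h-32N^2h^3)|F|^2-Mh^2Q_n+2hd.
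$$
Here $1-h-32N^2h^3\ge1/2$. Our assumptions give $|F(x)|^2\ge c_2^2|x|^2-2c_1c_2$ and make $V(Z)$ comparable to $1+\|Z\|^2$. Thus $E_n[V(Z_{n+1})]\le\vartheta V(Z_n)+C$ for some $\vartheta<1$ and $C<\infty$.

As in \cite{rasonyi}, consider the event $S_1=1,\ldots,S_N=N$. On it, $Z_{N+1}=(X_{N+1},X_1,\ldots,X_N)$. Given the indices, this vector has a positive density, jointly continuous in its argument and in $Z_0$. Hence the chain is Lebesgue-irreducible and aperiodic, and compact sets are small.

By \cite[Theorems 16.0.1 and 17.0.1]{mt}, these properties and the drift inequality give an invariant probability that integrates $V$. They also give total variation distance at most $CV(Z_0)\vartheta_1^n$ from it, with $\vartheta_1<1$, and the strong law for integrable functions from every starting point. The pair $(X_n,G_n)$ is a Lipschitz function of $Z_n$. Finally, the averages in (i) are bounded in $L^2$, so they also converge in $L^1$.
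\end{proof}

\subsection{The potential}

We turn to (ii). The construction has three numerical parameters $K,\mu,\delta$, chosen in this order. The values of $K$ and $\mu<1$ are fixed in Subsection \ref{growthsec}. Then $\delta$ is taken sufficiently small; in particular, $16\delta^2\le\mu/4$. Set
$$
h=\Big(\frac K{\delta N}\Big)^{2/3},\qquad\lambda=\log(1/h),
$$
and let $N$ be large. Constants $c,C>0$ and the symbols $O,o$ may depend on $K,\mu,\delta$, unless they are called absolute. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(h^m)$ for every $m$, uniformly over the initial states considered. Intersecting polynomially many such events preserves this property.

The function $\alpha(u)=2\sin u+\cos2u$ has mean zero and satisfies $\alpha\ge1$ on $[0,\pi]$. Let $\mathcal A$ be a periodic primitive of $\alpha$. Fix a smooth $\varphi\ge0$, supported in $(1,2)$ and positive on $[5/4,7/4]$, and put
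$$
\Gamma_0(u,y)=-\varphi(y)\mathcal A(u)-\varphi(-y)\mathcal A(u+\pi).
$$
We take $\varphi$ so small that $|\Gamma_0|\le1/4$ and $|\nabla\Gamma_0|\le1/2$. The teeth are given by
$$
\Gamma(\theta,\omega)=\sum_{j\in\mathbb N:\ 2^{-j}\le2\delta\sqrt h}4^{-j}\,\Gamma_0(2^j\theta,2^j\omega).
$$
The summands have disjoint supports. So $|\Gamma|\le\omega^2/4$, $|\nabla\Gamma|\le|\omega|/2$, and the second derivatives of $\Gamma$ are bounded by an absolute constant for $\omega\ne0$. Also, $\Gamma=0$ for $|\omega|\ge4\delta\sqrt h$.

Write points of $\mathbb R^4$ as $X=(x,z,w)$, with planar part $x=(x_1,x_2)=r(\cos\theta,\sin\theta)$. Define, extending by continuity where necessary,
\begin{equation}\label{pot}
U(X)=\frac{\mu h}2r^2+\frac{z^2}2+r^2\Gamma(\theta,z/r)+\frac{w^2}2+\frac{w^4}{2(w^2+hr^2)}.
\end{equation}
Vibrations of $z$ will turn $\theta$, and vibrations of $w$ will increase $r$.

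Split the indices into four classes $I_1^+,I_1^-,I_2^+,I_2^-$ of size $\lfloor N/5\rfloor$ and a remaining class $I_0$. Let $F_i=\nabla U_i$, where
$$
U_i=U\pm x_j(\delta z+w)\quad(i\in I_j^\pm),\qquad U_i=U\quad(i\in I_0).
$$
The average of the $U_i$ is $U$. Put $\Pi(X)=\big(w^2/(w^2+hr^2)\big)^2\in[0,1]$, with $0/0=0$.

\begin{lemma}\label{props}
The $F_i$ are positively homogeneous of degree one and Lipschitz with an absolute constant $M_0$. Furthermore:

{\rm(a)} $\langle\nabla U(X),X\rangle\ge\mu h|X|^2$.

{\rm(b)} $\partial_zU=\kappa z$ and $\partial_wU=\kappa'w$ with $\kappa(X),\kappa'(X)\in[1/2,2]$. Also $\nabla U=(0,z,2w)+O(r)$.

{\rm(c)} $|\nabla_xU_i-\mu hx|\le C(|z|+|w|)$ and $|\langle\nabla_xU,x\rangle-hr^2(\mu-\Pi)|\le\mu hr^2/4$.

{\rm(d)} $|F_i(X)|\ge ch|X|$ for every $i$.
\end{lemma}

\begin{proof}
The last term of \eqref{pot} is a function of $(\sqrt hx,w)$ that is homogeneous of degree two and smooth off the origin. Its $x$-gradient is $-h\Pi x$, which has norm at most $\sqrt h|w|$. Its $w$-derivative is $w[1-(hr^2/(w^2+hr^2))^2]$.

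The term $r^2\Gamma(\theta,z/r)$ has bounded second derivatives for $z\ne0$ and gradient $O(\min\{|z|,r\})$, with absolute constants. Its $z$-derivative has modulus at most $|z|/2$. Applying $r\partial_r$ to it gives $r^2(2\Gamma-\omega\partial_\omega\Gamma)$, of modulus at most $16\delta^2hr^2$. These facts prove the Lipschitz property, (b) and (c). Euler's identity $\langle\nabla U,X\rangle=2U$ gives (a), and (d) for $i\in I_0$.

Let $i\in I_1^\pm$ and $f=|F_i(X)|$. The $z$-, $w$- and $x_1$-components of $F_i$ give
$$
|z|\le2f+2\delta|x_1|,\qquad|x_1|\le f+2|w|,\qquad|w|\le f+h|x_1|+C|z|,
$$
with $C$ absolute. For small $\delta$ and $h$ it follows that $|x_1|+|z|+|w|\le Cf$. Now (c) gives $\mu hr\le Cf$. The classes $I_2^\pm$ are treated in the same way.
\end{proof}

\subsection{Estimates valid from every state}

Until Subsection \ref{last}, $Z_n$ denotes the chain for these $F_i$ with step size $h$ and \emph{without Gaussian noise}. This chain commutes with multiplication by positive numbers. We have
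\begin{equation}\label{size}
ch^2\|Z_n\|\le\|Z_{n+1}\|\le2\|Z_n\|.
\end{equation}
For the lower bound, note that the only point lost in a step is $Y_n^{S_n}$. The recursion bounds $h(1-1/N)|F_{S_n}(Y_n^{S_n})|$ by $C\|Z_{n+1}\|$, so Lemma \ref{props}(d) applies.

From now on $X_n=(x_n,z_n,w_n)$, and $r_n,\theta_n$ are the polar coordinates of $x_n$. We use the following statistics of $Z_n$.

\begin{itemize}
\item $R_n$ is the largest distance between $x_n$ and the planar part of a table point.
\item $T_n$ is the largest value of $|z|+|w|$ over $X_n$ and the table points, and $J_n=T_n+hR_n$.
\item For $j=1,2$, take the $j$th coordinates of the points $Y_n^i$ with $i\in I_j^+\cup I_j^-$. Their mean is the $j$th coordinate of $\bar x_n\in\mathbb R^2$. The sum of the two empirical variances is $s_n^2$. We call $s_n$ the \emph{spread}.
\item $v_n=x_n-\bar x_n$ and $D_n^2=|v_n|^2+s_n^2$. Thus $s_n\le D_n\le\sqrt2R_n$.
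\end{itemize}

Write $X_{n+1}=X_n-h\nabla U(X_n)+\Xi_n$, so that $E_n[\Xi_n]=0$. If $S_n\in I_j^\pm$, let $g_n$ be the $j$th coordinate of $\pm(X_n-Y_n^{S_n})$. If $S_n\in I_0$, let $g_n=0$. Put $\tilde g_n=g_n-E_n[g_n]$. Lemma \ref{props} gives
\begin{equation}\label{noise}
\Xi^x_n=O(hJ_n),\qquad\Xi_n^z=-h\delta\tilde g_n+O(hT_n),\qquad\Xi_n^w=-h\tilde g_n+O(hT_n).
\end{equation}
We have $E_n[g_n^2]=2\lfloor N/5\rfloor D_n^2/N$, and $g_n=0$ with probability at least $1/5$. By the Cauchy inequality,
\begin{equation}\label{var}
D_n^2/15\le E_n[\tilde g_n^2]\le2D_n^2/5,\qquad|\tilde g_n|\le2R_n.
\end{equation}
Every single step satisfies
\begin{equation}\label{step}
|x_{n+1}-x_n|\le Ch(J_n+hr_n),\quad|\bar x_{n+1}-\bar x_n|\le\frac{CR_n}N,\quad|s_{n+1}^2-s_n^2|\le\frac{CR_n^2}N.
\end{equation}

We need three time scales:
$$
B=\lceil h^{-5/4}\rceil,\qquad L=2B\lceil N\lambda^2/B\rceil,\qquad n_1=\lceil\lambda^2\rceil L.
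$$
Note that $\nu:=B/N$ has order $h^{1/4}$ and $h^2L$ has order $\lambda^2\sqrt h$.

\begin{lemma}\label{apriori}
From any initial state the following holds w.o.p. Every index is drawn in each stretch of $L/2$ steps before time $n_1$. For all $0\le m<n\le n_1$, with a star denoting the maximum over $[m,n)$,
\begin{align}
|z_n|+|w_n|&\le e^{-h(n-m)/2}(|z_m|+|w_m|)+C\lambda\sqrt h\,(R^*+T^*),\label{zw}\\
r_n^2-r_m^2&=2h^2\sum_{k=m}^{n-1}r_k^2(\Pi(X_k)-\mu_k)+O\big(h^{1/5}(r^*+J^*)J^*\big),\label{rad}\\
\bar x_n-\bar x_m&=\frac1N\sum_{k=m}^{n-1}v_k+O(h^{0.7}R^*),\label{mean}\\
s_n^2-s_m^2&=\frac1N\sum_{k=m}^{n-1}(|v_k|^2-s_k^2)+O(h^{0.7}(R^*)^2),\label{spread}
\end{align}
where the random numbers $\mu_k$ lie in $[\mu/2,3\mu/2]$.
\end{lemma}

\begin{proof}
A given index is missed in a given stretch with probability at most $e^{-\lambda^2}$. Inequality \eqref{zw} follows from Lemma \ref{props}(b), \eqref{noise} and Lemma \ref{azuma}(b).

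Next,
$$
r_{k+1}^2-r_k^2=-2h\langle\nabla_xU(X_k),x_k\rangle+2\langle x_k,\Xi_k^x\rangle+|x_{k+1}-x_k|^2.
$$
Use Lemma \ref{props}(c) for the first term and Lemma \ref{azuma}(a) for the sum of the second. The third is at most $Ch^4r_k^2+Ch^2J_k^2$, and we absorb its first part into $\mu_k$. Since $\lambda h\sqrt{n_1}+h^2n_1\le h^{1/5}$, we get \eqref{rad}.

Each table point is replaced by $X_k$ with probability $1/N$. Hence
$$
E_k[\bar x_{k+1}-\bar x_k]=\frac{v_k}N,\qquad E_k[s_{k+1}^2-s_k^2]=\frac{|v_k|^2-s_k^2}N+O(R_k^2/N^2).
$$
Now \eqref{mean} and \eqref{spread} follow from \eqref{step} and Lemma \ref{azuma}(a), because $\lambda\sqrt{n_1}/N+n_1/N^2\le h^{0.7}$.
\end{proof}

\subsection{Growth from regular states}\label{growthsec}

Let $\rho=h^{-1/100}$. For $k=1,2$, let $\mathcal R_k$ be the set of states with
$$
r>0,\qquad R\le3kr,\qquad R+\sqrt h\,r\le\rho^ks,\qquad T\le\sqrt h\,\rho^{2k}s.
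$$
In these \emph{regular} states no table point is an extreme outlier, although the spread may be much smaller than $r$.

\begin{proposition}\label{growth}
If $Z_0\in\mathcal R_1$, then w.o.p.\ $Z_n\in\mathcal R_2$ for all $n\le L$, $Z_L\in\mathcal R_1$, and $r_L^2\ge(1+\mu h^2L)r_0^2$.
\end{proposition}

\begin{proof}
All assertions below hold w.o.p. Let $\tau$ be the smaller of $L$ and the first exit time from $\mathcal R_2$. Before $\tau$ we have $D_n\le9r_n$, $D_n\le2\rho^2s_n$ and $J_n+hr_n\le3h^{0.46}s_n$. By \eqref{rad},
\begin{equation}\label{rconst}
r_n=(1+o(1))r_0,\qquad n\le\tau.
\end{equation}
Divide time into blocks of $B$ steps. By \eqref{step}, within a block and up to time $\tau$,
\begin{equation}\label{frozen}
x,\ \bar x,\ s\text{ and }D\text{ change by }O(h^{0.21}s).
\end{equation}
We lift $\theta_n$ to $\mathbb R$ by following its small increments. With the absolute constants $m_1,m_2$ of Lemma \ref{ratchet}, fix
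$$
K=720/m_1,\qquad\sigma=5/(m_2K)\le1/72.
$$

\begin{claim}\label{turn}
For each block $[m,m+B]\subset[0,\tau]$ we have $\theta_{m+B}-\theta_m=\chi\nu D_m/r_m$ with $72\le\chi\le1/\sigma$.
\end{claim}

\begin{proof}
Condition on the past at time $m$. Choose $j$ so that $\ell=2^{-j}r_m$ satisfies $\ell\le\delta\sqrt hD_m/5<2\ell$. Then $2^{-j}\le2\delta\sqrt h$, so this scale occurs in $\Gamma$. We check the hypotheses of Lemma \ref{ratchet} for $u_n=2^j\theta_n$ and $y_n=z_n/\ell$.

We have $y_{n+1}=(1-h\kappa_n)y_n+\sqrt h\zeta_n$, where $\zeta_n=\Xi_n^z/(\sqrt h\ell)$. By \eqref{noise}, \eqref{var} and \eqref{frozen}, the conditional variance of $\zeta_n$ lies in $[1,100]$. Also $|y_n|+|\zeta_n|\le C\rho^4\le h^{-1/20}$.

Only the term containing $\Gamma$ in \eqref{pot} depends on $\theta$. Therefore
$$
\theta_{n+1}-\theta_n=-h\,\partial_\theta\Gamma(\theta_n,z_n/r_n)+\langle\Xi_n^x,\mathbf t_n\rangle/r_n+O(|x_{n+1}-x_n|^2/r_n^2),
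$$
where $\mathbf t_n=(-\sin\theta_n,\cos\theta_n)$. Multiply this by $2^j$. The first term becomes
$$
ha(u_n,y_nr_m/r_n)=ha(u_n,y_n)+O(h^{1.17}),
$$
with $a$ of the form \eqref{field}. The second becomes a centred term of size $O(h^{0.96})$, and the third becomes $O(h^2)$.

Thus the hypotheses hold before $\tau$. From time $\tau$ on, continue $(u,y)$ artificially with $\kappa_n=1$, no error term and independent random signs $\zeta_n$. Lemma \ref{ratchet} gives $m_1hB\le u_{m+B}-u_m\le m_2hB$. As $\delta h^{3/2}B=K\nu$, this implies $m_1K/10\le\chi\le m_2K/5$.
\end{proof}

\begin{claim}\label{amplify}
For block endpoints $m\le n\le\tau$,
$$
s_n\ge\tfrac12\min\{s_me^{(n-m)/(4N)},\ \sigma r_0\}.
$$
\end{claim}

\begin{proof}
Put $q=D/s\in[1,2\rho^2]$ and $t=\langle v,\mathbf t\rangle/s=-\langle\bar x,\mathbf t\rangle/s$, so that $|t|\le q$. Let $\Delta$ denote the increment over a block, and evaluate all other quantities at its start. By \eqref{mean}, \eqref{spread} and \eqref{frozen},
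$$
\Delta\bar x=\nu\big(v+O(h^{0.21}s)\big),\qquad\Delta s^2=\nu s^2\big(q^2-2+O(h^{0.19})\big).
$$
Since $d\mathbf t/d\theta=-x/r$, Claim \ref{turn} and Taylor's formula give
$$
\Delta\log s^2=\nu(q^2-2+o(1)),\qquad\Delta t=\nu\Big(\chi q\frac{\langle\bar x,x\rangle}{r^2}-\frac{tq^2}2+o(1)\Big).
$$
All second-order terms, including $(\Delta t)^2$, are $O(\nu^2q^6)=o(\nu)$.

Fix a smooth odd $\psi$ with $0\le\psi'\le1$, $\psi'=1$ on $[-2,2]$ and $\psi'=0$ outside $[-3,3]$. Let $\Lambda=\log s^2+\psi(t)/12$. Using $|t\psi'(t)|\le3$ and $\langle\bar x,x\rangle/r^2\ge1-qs/r$, we get
$$
\frac{\Delta\Lambda}\nu\ge\frac78q^2-2+\frac{\psi'(t)}{12}\chi q\Big(1-\frac{qs}r\Big)-o(1).
$$
Suppose $s\le\sigma r$. If $q\le2$, then $\psi'(t)=1$ and the third term is at least $3$. If $q>2$, that term is at least $-q^2/12$. In both cases $\Delta\Lambda\ge\nu/2$.

Also $|\Lambda-\log s^2|\le1/4$. So if $s\le\sigma r$ at all block endpoints in $[m,n)$, then $s_n\ge e^{-1/4}s_me^{(n-m)/(4N)}$. Otherwise, apply this bound from the endpoint following the last one with $s>\sigma r$, and use \eqref{rconst} and \eqref{frozen}.
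\end{proof}

\begin{claim}
$Z_\tau\in\mathcal R_2$, and hence $\tau=L$.
\end{claim}

\begin{proof}
Let $s^*=\max_{n\le\tau}s_n$. Claim \ref{amplify}, \eqref{frozen} and $s^*\le10r_0$ give $s^*\le Cs_\tau$. By \eqref{spread}, $\frac1N\sum_{k<\tau}D_k^2\le C\lambda^2(s^*)^2$. The Cauchy inequality then gives $\frac1N\sum_{k<\tau}D_k\le C\lambda^2s^*$. By Claim \ref{turn} and \eqref{rad}, for $n\le\tau$,
$$
r_0|\theta_n-\theta_0|\le C\lambda^2s^*,\qquad|r_n-r_0|\le C\lambda^2\sqrt h\,r_0+s^*.
$$
We have $R_\tau\le R_0+2\max_{n\le\tau}|x_n-x_0|$ and $Z_0\in\mathcal R_1$. Therefore
$$
R_\tau+\sqrt h\,r_\tau\le C\lambda^2\rho s_\tau\le\rho^2s_\tau.
$$
By \eqref{zw}, $T_\tau\le C\lambda\sqrt h\rho^2s_\tau\le\sqrt h\rho^4s_\tau$. Finally, all table points have planar norm at most $4r_0$, so $R_\tau\le6r_\tau$.
\end{proof}

It remains to show that $r$ grows. Initially $s_0\ge\sqrt hr_0/\rho$, so Claim \ref{amplify} and \eqref{frozen} give $s_n\ge\sigma r_0/3$ for $L/2\le n\le L$.

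Now let $y_n=w_n/(\sqrt hr_0)$. Then $y_{n+1}=(1-h\kappa_n')y_n+\sqrt h\zeta_n$ with $\zeta_n=\Xi_n^w/(hr_0)$. On $[L/2,L)$, \eqref{noise} and \eqref{var} show that $|\zeta_n|\le C$ and $\sigma^2/140\le E_n[\zeta_n^2]\le40$. The function $f(y)=y^2/(1+y^2)$ satisfies $yf'\le2f$ and $f''\ge2-12f$. Hence
$$
E_n[f(y_{n+1})-f(y_n)]\ge h\big(\sigma^2/140-250f(y_n)\big)-O(h^{3/2}).
$$
Sum over $[L/2,L)$. The function $f$ is bounded, and the martingale part is $O(\lambda\sqrt{hL})=o(hL)$ by Lemma \ref{azuma}. So the average of $f(y_n)$ on this interval is at least $\sigma^2/40000$.

By \eqref{rconst}, $\Pi(X_n)=(1+o(1))f(y_n)^2$. Fix
$$
\mu=\tfrac19(\sigma^2/40000)^2,
$$
an absolute constant. Jensen's inequality gives $\frac1L\sum_{n<L}\Pi(X_n)\ge3\mu$. The error term in \eqref{rad} is $O(h^{0.66}r_0^2)=o(h^2Lr_0^2)$. This proves the bound on $r_L$.

At time $L$ all table points are iterates from $[L/2,L)$. So $R_L\le3r_L$ by \eqref{rconst}, and $T_L\le C\lambda\sqrt hr_L$ by \eqref{zw}. As $s_L\ge\sigma r_0/3$, we conclude that $Z_L\in\mathcal R_1$.
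\end{proof}

\subsection{Restarting from an arbitrary state}

Proposition \ref{growth} fails with a probability smaller than any power of $h$. A restart with polynomially small probability is therefore enough.

\begin{proposition}\label{restart}
From every state $Z_0\ne0$, the chain visits $\mathcal R_1$ within $h^{-2}$ steps with probability at least $h^{24}$.
\end{proposition}

\begin{proof}
We first move the iterate away from the set $\{r=0\}$.

\begin{claim}
Some sequence of at most seven indices leads to a state with $r\ge h^{12}\|Z\|$.
\end{claim}

\begin{proof}
Let $\|Z_0\|=1$. Let $\beta$ be the maximum of $r_n$ over $n\le7$ and over all index sequences. Fix $S_0=i_0\in I_0$ and $S_1=i_1\in I_1^+$, and allow any continuation. Write $\ell(X)=\delta z+w$.

For $2\le n\le6$, the table points $Y_n^{i_0}$ and $Y_n^{i_1}$ are earlier iterates. Compare the values of $x_{n+1}$ for $S_n=i_0$ and $S_n=i_1$. Since $\nabla_xU=O(r)$, we get $h|\ell(X_n)-\ell(Y_n^{i_1})|\le C\beta$. By induction, $\ell(X_n)=\ell(X_1)+O(\beta/h)$ for $1\le n\le6$.

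On the other hand, for $2\le n\le4$ and $k=0,1,2$, Lemma \ref{props}(b) gives
$$
E_n[\ell(X_{n+k})]=\delta(1-h)^kz_n+(1-2h)^kw_n+O(\beta).
$$
Taking first and second differences in $k$, we see that $h(\delta z_n+2w_n)$ and $h^2(\delta z_n+4w_n)$ are $O(\beta/h)$. Thus $|X_n|\le C\beta h^{-3}$ for $n=2,3,4$.

Now compare the values of $X_4$ for $S_3=S_2$ and for an arbitrary $S_3=i$. This gives $h|F_i(Y_3^i)|\le C\beta h^{-3}$. By Lemma \ref{props}(d), $\|Z_3\|\le C\beta h^{-5}$. But $\|Z_3\|\ge ch^6$ by \eqref{size}, so $\beta\ge ch^{11}$. Since $\|Z_n\|\le2^7$ for $n\le7$, the claim follows.
\end{proof}

The required sequence has probability at least $N^{-7}\ge h^{11}$. After it, restart time and rescale so that $\|Z_0\|=1$ and $r_0\ge h^{12}$.

On the event of Lemma \ref{apriori}, \eqref{zw} and \eqref{rad} give $\|Z_n\|\le3$ for all $n\le n_1$. By Jensen's inequality and Lemma \ref{props}(c), $E_n[r_{n+1}]\ge(1-2h^2)r_n$. Stop at time $n_1$, or earlier if $\|Z_n\|>3$. The stopped value of $r$ is at most $6$ and has mean at least $r_0/2$. So it is at least $r_0/4$ with probability at least $r_0/24$.

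Consequently, with probability at least $h^{13}$, the conclusions of Lemma \ref{apriori} hold and $r_{n_1}\ge h^{13}$. We show that every such trajectory visits $\mathcal R_1$.

For $1\le k\le\lceil\lambda^2\rceil$, let $W_k=[(k-1)L,kL]$. Let $d_k'$ be the diameter of $\{x_n:n\in W_k\}$, and put
$$
d_k=d_k'+\max_{n\in W_k}(|z_n|+|w_n|)\le11.
$$
For $k\ge2$ and $n\in W_k$, the table consists of iterates from $W_{k-1}\cup W_k$. Hence $R_n+T_n\le d_{k-1}+d_k$. With stars denoting maxima over $W_k$, we also have
\begin{equation}\label{dich}
J^*\ge h^{0.6}r^*\quad\text{or}\quad d_k'\ge\sqrt h\,r^*.
\end{equation}
Indeed, suppose the first inequality fails. Then \eqref{rad} gives $r_n=(1+o(1))r^*$ on $W_k$, so $\Pi(X_n)=o(1)$ there. A second use of \eqref{rad} shows that $r$ decreases by at least $ch^2Lr^*\ge\sqrt hr^*$.

Applied to the last window, \eqref{dich} shows that one of the last two $d_k$ is at least $h^{14}$. Choose $k$ maximizing $2^kd_k$. Since $2^{\lambda^2}h^{14}\to\infty$, we have $k\ge5$. Moreover $d_{k-j}\le16d_k$ for $0\le j\le4$.

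Thus $R_n+T_n\le Cd_k$ on $W_{k-3}\cup\ldots\cup W_k$. By \eqref{zw}, $|z_n|+|w_n|\le C\lambda\sqrt hd_k$ on the last three of these windows. It follows that
\begin{equation}\label{thin}
T_n\le J_n\le C\lambda\sqrt h\,d_k\quad\text{on }W_{k-1}\cup W_k.
\end{equation}
In particular, $d_k\le2d_k'\le4r^*$. By \eqref{rad}, $r_n=(1+o(1))r^*$ on these two windows. Using also \eqref{dich} and \eqref{thin}, we obtain
\begin{equation}\label{tame}
R_n\le3r_n,\qquad R_n+\sqrt h\,r_n\le Cd_k\qquad\text{on }W_k.
\end{equation}

By \eqref{thin} and \eqref{tame}, any $n\in W_k$ with $s_n\ge\rho^{-1/2}d_k$ has $Z_n\in\mathcal R_1$. Suppose there is no such $n$. Then \eqref{spread} gives
\begin{equation}\label{contra}
\frac1N\sum_{n\in W_k}|v_n|^2\le C\lambda^2d_k^2/\rho.
\end{equation}
By \eqref{mean} and the Cauchy inequality, $\bar x$ moves by $o(d_k)$ on $W_k$. Since $d_k'\ge d_k/2$, we have $|v_n|\ge d_k/5$ for some $n\in W_k$. By \eqref{step}, \eqref{thin} and \eqref{tame}, $v$ changes by at most $C\lambda d_k/N$ per step. So $|v_n|\ge d_k/10$ for at least $cN/\lambda$ times in $W_k$. This contradicts \eqref{contra}, because $\lambda^3=o(\rho)$.
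\end{proof}

\subsection{Final steps}\label{last}

Let $n_2=\lceil h^{-32}\rceil$.

\begin{claim}\label{expand}
For every $Z_0\ne0$, the noise-free chain satisfies $E[\log(\|Z_{n_2}\|/\|Z_0\|)]\ge1$. Moreover, w.o.p., $|X_n|\ge\|Z_n\|/8$ for all but a fraction $h^4$ of the times $n\le n_2$.
\end{claim}

\begin{proof}
By repeated use of Proposition \ref{restart}, the chain enters $\mathcal R_1$ within $h^{-27}$ steps w.o.p. By \eqref{size}, $\log\|Z\|$ loses at most $3\lambda h^{-27}$ until then.

From the entrance time on, apply Proposition \ref{growth} to successive windows of length $L$. W.o.p.\ the chain stays in $\mathcal R_2$ up to time $n_2$, and $\log r$ gains at least $ch^2n_2\ge ch^{-30}$. On $\mathcal R_2$ we have $r\le|X|\le\|Z\|\le8r$. On the exceptional event, \eqref{size} bounds the loss by $3\lambda n_2$, which is negligible in expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,(ii)]
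Put $C_*=M_0(K/\delta)^{2/3}$, with $\delta$ so small that $\mu(K/\delta)^{2/3}\ge M_0$. Use the potentials $(h/\eta)U_i$. Their gradients are Lipschitz with constant $M_0h/\eta\le M$. By Lemma \ref{props}(a), their average satisfies Assumption \ref{dissip} with $c_1=0$ and constant $\mu h^2/\eta\ge C_*/(\eta N^{4/3})$. If $d>4$, add to each potential $h/(2\eta)$ times the squared norm of the extra coordinates. This does not affect the first four coordinates, so we may assume $d=4$.

Now $Z_n$ denotes SAGA-LD for these potentials. It is the chain studied above with $\sqrt{2\eta}\xi_{n+1}$ added at each step. From here on $N$ and $\eta$ are fixed. Let $Z_n^\circ$ be the noise-free chain with the same initial state and indices. Each update map is $2$-Lipschitz, so
\begin{equation}\label{compare}
\max_{n\le n_2}\|Z_n-Z_n^\circ\|\le2^{n_2}\sqrt{2\eta}\sum_{n=1}^{n_2}|\xi_n|.
\end{equation}

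By \eqref{size}, the logarithm in Claim \ref{expand} is bounded uniformly in $Z_0$. Hence, for some small $p\in(0,1)$,
\begin{equation}\label{neg}
E[\|Z_{n_2}^\circ\|^{-p}]\le(1-p/2)\|Z_0\|^{-p},\qquad Z_0\ne0.
\end{equation}
Let $f(Z)=(1+\|Z\|)^{-p}$. As $\|Z_0\|\to\infty$, the right side of \eqref{compare} exceeds $\|Z_0\|^{1/2}$ with probability $o(\|Z_0\|^{-p})$. Therefore there is a ball $\mathcal B$ around the origin such that
$$
E[f(Z_{n_2})]\le(1-p/4)f(Z_0),\qquad Z_0\notin\mathcal B.
$$
So $(1-p/4)^{-k}f(Z_{kn_2})$, stopped when the skeleton $(Z_{kn_2})$ enters $\mathcal B$, is a nonnegative supermartingale.

In particular, from outside a sufficiently large ball $\mathcal B'$, the skeleton never enters $\mathcal B$ with probability at least $1/2$. From any state, the last Gaussian increment places the next skeleton point outside $\mathcal B'$ with probability bounded below. Thus the skeleton visits $\mathcal B$ only finitely often, almost surely.

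Nonnegative supermartingales are almost surely bounded. Starting the one above at each skeleton time in turn, we see that $\|Z_{kn_2}\|$ grows exponentially, with a deterministic lower bound on the rate. This extends to all times, because $\|Z_{n+1}\|\le2\|Z_n\|+\sqrt{2\eta}|\xi_{n+1}|$ and $|\xi_n|=O(n)$ almost surely. By Lemma \ref{props}(d), $|X_n|+|G_n|$ is at least a constant multiple of $\|Z_n\|$. This proves the first assertion.

Finally, apply the second part of Claim \ref{expand} to the noise-free chain restarted at each $Z_{kn_2}$. By the strong law for bounded martingale differences, it fails for a set of $k$ of upper density at most $h^4$. For all other large $k$, \eqref{size} and \eqref{compare} show that $|X_n|$ is at least a constant multiple of $\|Z_{kn_2}\|$ for all but a fraction $h^4$ of the next $n_2$ steps. As $2h^4\le1/N$, the proof is complete.
\end{proof}

\begin{remark}{\rm
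Inequality \eqref{neg} also shows that the optimization method SAGA, run on the same functions on $\mathbb R^4$ with the same step size, diverges exponentially, almost surely, from every $X_0\ne0$. This includes starting points arbitrarily close to the minimizer.}
\end{remark}

\section{On martingales and ratchets}\label{aux}

In this section processes are adapted to an arbitrary filtration $(\mathcal F_n)$, and $E_n=E[\,\cdot\,|\mathcal F_n]$. Increments indexed by $n$ are $\mathcal F_{n+1}$-measurable. As before, $h$ is small and $\lambda=\log(1/h)$.

\begin{lemma}\label{azuma}
Let $\Xi_n$ be real, with $E_n[\Xi_n]=0$ and $|\Xi_n|\le b_n$, where $b_n$ is $\mathcal F_n$-measurable. Fix a horizon that is polynomial in $1/h$. W.o.p.\ the following holds for all $m<n$ up to the horizon, with $b^*=\max_{m\le k<n}b_k$.

{\rm(a)} $\big|\sum_{k=m}^{n-1}\Xi_k\big|\le4\lambda\sqrt{n-m}\,b^*$.

{\rm(b)} If $y_{k+1}=(1-h\kappa_k)y_k+\Xi_k$ with $\kappa_k\in[1/2,2]$, then
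$$
|y_n|\le e^{-h(n-m)/2}|y_m|+C\lambda h^{-1/2}b^*.
$$
\end{lemma}

\begin{proof}
Apply Azuma's inequality conditionally on $\mathcal F_m$. Outside probability $2e^{-\lambda^2/2}$,
$$
\Big|\sum_{k=m}^{n-1}\Xi_k1_{\{b_k\le2b_m\}}\Big|\le2\lambda\sqrt{n-m}\,b_m.
$$
Take a union bound over all pairs $m<n$. Cut a given interval each time $b_k$ exceeds twice its value at the previous cut. Summing the resulting geometric series gives (a).

For (b), solve the recursion. The weight of $\Xi_k$ in $y_n$ increases with $k$ and is at most $e^{-h(n-k-1)/2}$. Apply summation by parts and (a) on consecutive pieces of length $\lceil1/h\rceil$, and add the bounds.
\end{proof}

For an integer $k_1\ge0$, define
\begin{equation}\label{field}
a(u,y)=\sum_{k\in\mathbb Z,\ k\le k_1}2^k\big[\varphi(2^{-k}y)\alpha(2^{-k}u)+\varphi(-2^{-k}y)\alpha(2^{-k}u+\pi)\big].
\end{equation}
At most one summand is nonzero. Hence $|a(u,y)|\le|y|$, and $a$ is Lipschitz with an absolute constant. For fixed $y$, the force $a$ has mean zero in $u$. Nevertheless, fluctuations of $y$ move $u$ forward at a positive speed.

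\begin{lemma}\label{ratchet}
There are absolute constants $0<m_1\le m_2$ with the following property. Suppose that
$$
y_{n+1}=(1-h\kappa_n)y_n+\sqrt h\,\zeta_n,\qquad u_{n+1}=u_n+ha(u_n,y_n)+\varepsilon_n,
$$
where $\kappa_n\in[1/2,2]$ is $\mathcal F_n$-measurable and
\begin{gather*}
E_n[\zeta_n]=0,\qquad1\le E_n[\zeta_n^2]\le100,\qquad|y_0|,|\zeta_n|\le h^{-1/20},\\
|\varepsilon_n|\le h^{0.8},\qquad|E_n[\varepsilon_n]|\le h^{1.01}.
\end{gather*}
Then, for $B=\lceil h^{-5/4}\rceil$ and uniformly in $k_1$, w.o.p.\ $m_1hB\le u_B-u_0\le m_2hB$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. A duration $t$ means $\lceil t/h\rceil$ steps.

\emph{Bounds on $y$.} By Lemma \ref{azuma}(b), w.o.p.\ $|y_n|\le C\lambda h^{-1/20}$ for $n\le B$. We have
\begin{equation}\label{ysq}
E_n[y_{n+1}^2]\le(1-h/2)y_n^2+100h.
\end{equation}
By Lemma \ref{azuma}(a), the martingale part of $y_B^2$ is w.o.p.\ $O(\lambda^2h^{0.4}\sqrt B)=o(hB)$. So w.o.p.
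\begin{equation}\label{energy}
h\sum_{n<B}y_n^2\le201hB.
\end{equation}
Also $\sum_{n<B}\varepsilon_n=o(hB)$ w.o.p. As $|a|\le|y|$, this proves the upper bound.

We will also use that, for fixed $\vartheta\ge1$ and small $h$,
\begin{equation}\label{cosh}
E_n[\cosh\vartheta y_{n+1}]\le e^{100\vartheta^2h}\cosh\big(\vartheta(1-h/2)y_n\big)\le(1-h)\cosh\vartheta y_n+he^{C_1\vartheta^2},
\end{equation}
with $C_1$ independent of $\vartheta$. The last step follows by treating $|y_n|\ge1000\vartheta$ and $|y_n|<1000\vartheta$ separately.

\emph{One-way barriers.} Let $\tilde u$ solve $\tilde u_{n+1}=\tilde u_n+ha(\tilde u_n,y_n)$. Let $A\ge1$ be a power of two. If $|y|\le2A$, only scales $2^k\le A$ contribute to \eqref{field}. Since $\alpha=1$ on $\pi\mathbb Z$, we get $a(u,y)\ge0$ for $u\in\pi A\mathbb Z$. The map $u\mapsto u+ha(u,y)$ is increasing. Therefore
\begin{equation}\label{diode}
\lfloor\tilde u_n/(\pi A)\rfloor\text{ does not decrease while }|y_n|\le2A.
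\end{equation}

\emph{Strokes.} Let $a_0$ be the minimum of $\varphi$ on $[5/4,7/4]$. Modulo $2\pi$, we have $a\ge a_0$ on $[0,\pi]\times[5/4,7/4]$ and on $[\pi,2\pi]\times[-7/4,-5/4]$.

Consider the piecewise linear path that goes from the current value of $y$ to $3/2$, rests, goes to $-3/2$, rests, and goes to $0$. Each move has duration $1$ and each rest has duration $1+\pi/a_0$. Say that $y$ performs a \emph{stroke} if it stays at distance less than $1/4$ from this path. By \eqref{diode} with $A=1$, a stroke starting from $|y|\le1/4$ raises $\lfloor\tilde u/\pi\rfloor$ by at least one. Indeed, the first rest does so if this integer is even, and the second if it is odd.

From $|y|\le21$, a stroke has conditional probability at least some $p_1>0$. To see this, let $v_n$ be the difference between $y_n$ and the path, and put $f(v)=(1-16v^2)_+^4$. In the tube, the drift of $v_n$ is at most $Ch$ per step. Writing $g=1-16v^2$, for $1\le b\le100$ we have
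$$
\tfrac b2f''-C|f'|\ge g^2\big(384(1-g)-C'g\big)\ge-C''f\qquad\text{for }|v|<1/4.
$$
By Taylor's formula, $E_n[f(v_{n+1})]\ge(1-C''h)f(v_n)-o(h)$ in the tube. Since $f\le1$, $f(0)=1$ and $f$ vanishes outside the tube, iterating for the process killed on exit gives the assertion.

\emph{Segments.} Let $A$ be a large power of two. An \emph{attempt} consists of a waiting period of duration $A$, followed by the time needed for $A+1$ strokes. It succeeds if all these strokes occur. If it starts from $|y|\le2A$, then \eqref{ysq} shows that $|y|\le21$ after the wait with probability at least $1/2$. So it succeeds with probability at least $p_A=p_1^{A+1}/2$. The last $A$ strokes of a successful attempt raise $\lfloor\tilde u/(\pi A)\rfloor$ by at least one.

Divide $[0,B]$ into \emph{segments} of $2\lceil A^2/p_A\rceil$ attempts. Their common duration $t_A$ is at most $e^{CA}$. At the start of each segment, reset $\tilde u=u$. W.o.p.\ all partial sums of $\varepsilon_n$ within segments are $o(1)$. By Gronwall's inequality, $u-\tilde u=o(1)$ uniformly, for fixed $A$.

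Call a segment \emph{good} if $|y|\le2A$ throughout and at least two attempts succeed, and \emph{bad} otherwise. By \eqref{diode}, $\tilde u$ increases by at least $\pi A\ge1$ on a good segment. The conditional probability that $|y|\le2A$ throughout but fewer than two attempts succeed is at most $2e^{-A^2}$.

To bound the probability that $|y|$ exceeds $2A$, condition at the start of the segment lying $l=\lceil h^{-1/8}\rceil$ segments earlier. Suppose $|y|\le h^{-1/10}$ at that time; w.o.p.\ this holds at all times. By \eqref{cosh}, the conditional mean of $\cosh\vartheta y$ at the start of our segment is at most $2e^{C_1\vartheta^2}$. Optional stopping in \eqref{cosh} bounds the conditional probability of exceeding $2A$ by
$$
(t_A+3)e^{C_1\vartheta^2}/\cosh(2\vartheta A).
$$
Take $\vartheta=A/C_1$. For large $A$, the segment is bad with conditional probability at most $e^{-cA^2}$.

Group the segments by their residue modulo $l+1$ and apply Azuma's inequality in each group. Each group has order $h^{-1/8}$ members. So w.o.p.\ the fraction of bad segments is at most $e^{-cA^2}+o(1)$. Count the first $l$ segments and the last incomplete one as bad too. By \eqref{energy} and the Cauchy inequality, $\tilde u$ moves by at most $(Ce^{-cA^2/2}+o(1))hB$ in total on bad segments. Consequently, w.o.p.,
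$$
\frac{u_B-u_0}{hB}\ge\frac{1-e^{-cA^2}}{t_A}-Ce^{-cA^2/2}-o(1).
$$
Since $t_A\le e^{CA}$, the right side is bounded below by a positive constant once $A$ is fixed large enough and $h$ is small.
\end{proof}

\end{document}
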